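# FLEXIBILITY OF METRICALLY REGULAR GRADIENTS AND FAILURE OF THE POLIQUIN–ROCKAFELLAR CRITERION FOR $C^1$-SMOOTH PROBLEMS IN DIMENSIONS $n\ge 7$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether positive definiteness of the limiting second-order subdifferential at a single point remains a sufficient condition for optimality or tilt stability when a $C^1$-smooth function is not prox-regular. We prove that, for $n\ge7$, every continuous function on $\mathbb R^n$ is a uniform limit of $C^1$ functions with globally metrically regular gradients. In these dimensions the construction gives a $C^1$ function whose unique global minimizer has quadratic growth and a positive definite limiting second-order subdifferential, yet is not tilt stable. It also gives a $C^1$ function with a positive definite limiting second-order subdifferential at a point where its second-order expansion is $-|x|^2$. For $n\le2$, neither phenomenon can occur.

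2020 *Mathematics Subject Classification.* 49J53, 49J52, 90C31, 26B10.

*Key words and phrases.* Second-order subdifferential, tilt stability, metric regularity, $C^1$-smooth function, convex integration.

## 1. Introduction

Mordukhovich's limiting second-order subdifferential $\partial^2\varphi$ is a standard substitute for the Hessian in variational analysis [10, 14]. Its best-known application is the theorem of Poliquin and Rockafellar [13]: a stationary point of a prox-regular, subdifferentially continuous function on $\mathbb R^n$ is a tilt-stable local minimizer exactly when $\partial^2\varphi$ is positive definite there. For the same class, Drusvyatskiy, Mordukhovich and Nghia [5, Conjecture 4.7] conjectured that, at a local minimizer, metric regularity of the subdifferential already gives tilt stability. Ouyang and Milzarek [12] recently proved this for definable functions. Other second-order subdifferential optimality conditions under prox-regularity can be found in [9].

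Chieu, Lee and Yen [4] asked which sufficient conditions survive without prox-regularity, and examined the class of $C^1$ functions. They obtained conditions imposed on a whole neighborhood, but their point-based conditions [4, Theorem 4.7 and Corollary 4.8] require a Lipschitz gradient. The function $-|x|^{3/2}$ shows that a point-based result for $C^1$ functions needs at least a quadratic lower bound at the reference point. This leaves three questions about a $C^1$ function $\varphi$ and a stationary point $\bar x$.

1. If $\partial^2\varphi(\bar x)$ is positive definite and $\varphi$ has a quadratic lower bound at $\bar x$, is $\bar x$ a local minimizer?
2. If $\bar x$ is a local minimizer, does positive definiteness of $\partial^2\varphi(\bar x)$, or just metric regularity of $\nabla\varphi$, imply tilt stability?
3. Does any condition on $\partial^2\varphi(\bar x)$ characterize the tilt-stable points among local minimizers?

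The examples known to us in which criteria of this kind fail at a minimizer, such as [3, Example 3.5], are not $C^1$-smooth.

We answer all three questions in the negative for every $n\ge7$, and in the affirmative for $n\le2$. The negative answers follow from an approximation theorem: for $n\ge7$, every continuous function on $\mathbb R^n$ is a uniform limit of $C^1$ functions satisfying
$$\operatorname{dist}\big(x,(\nabla\varphi)^{-1}(v)\big)\le|\nabla\varphi(x)-v|\qquad\forall x,v\in\mathbb R^n .$$
A $C^2$ function with this property has an invertible Hessian of constant index, and constancy of the index persists for quasiregular gradients [8]. In the class $C^1$, by contrast, the property is compatible with every approximate shape. We also obtain open gradient mappings that are not discrete. The dimensions $3\le n\le6$ remain open, and our examples do not decide the conjecture of [5], since they are not prox-regular.

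Open mappings that are not discrete were constructed by Wilson [17] and Walsh [16], and we borrow from that work the idea of connecting approximate fibres by thin tubes. Those constructions do not produce gradients or a linear rate of openness. Our iteration by small, rapid oscillations follows the pattern of convex integration [7, 11], with correctors of the kind used in homogenization [6]. The planar result rests on an argument from [2].

Section 2 fixes the terminology. Section 3 proves the approximation theorem, and Section 4 applies it to sufficient optimality conditions.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\mathbb B_r(x)$ for a closed ball and $\mathbb S$ for the unit sphere of $\mathbb R^n$. The orthogonal projection onto a subspace $N$ is $P_N$, and $\Pi_p:=P_{p^\perp}$ for $p\ne0$. We put $\Omega:=\mathbb R^n\setminus\{0\}$ and $\mathbb T:=\mathbb R/2\pi\mathbb Z$. The word *smooth* by itself means $C^\infty$.

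Let $\varphi\in C^1(\mathbb R^n)$. The *Fréchet second-order subdifferential* $\widehat\partial^2\varphi(x)(u)$ consists of the vectors $z$ such that, as $x'\to x$,
$$\langle z,x'-x\rangle-\langle u,\nabla\varphi(x')-\nabla\varphi(x)\rangle\le o\big(|x'-x|+|\nabla\varphi(x')-\nabla\varphi(x)|\big).\tag{2.1}$$
The *limiting second-order subdifferential* $\partial^2\varphi(\bar x)(u)$ consists of the limits of sequences $z_k\in\widehat\partial^2\varphi(x_k)(u_k)$ with $x_k\to\bar x$ and $u_k\to u$. It is *positive definite* if $\langle z,u\rangle>0$ whenever $u\ne0$ and $z\in\partial^2\varphi(\bar x)(u)$. Adding $t|x|^2$ to $\varphi$ adds $2tu$ to $\partial^2\varphi(\bar x)(u)$.

A continuous map $F:\mathbb R^n\to\mathbb R^n$ is *metrically regular around* $\bar x$ if there is $L>0$ such that
$$\operatorname{dist}(x,F^{-1}(v))\le L|F(x)-v|$$
for all $(x,v)$ near $(\bar x,F(\bar x))$. It is *globally* metrically regular if this holds for all $(x,v)$. By the Mordukhovich criterion [14, Theorem 9.43], $\nabla\varphi$ is metrically regular around $\bar x$ if and only if $0\in\partial^2\varphi(\bar x)(u)$ implies $u=0$. In particular, positive definiteness implies metric regularity.

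A point $\bar x$ is a *tilt-stable local minimizer* of $\varphi$ if, for some $r>0$, the map
$$\mathcal M(v):=\operatorname{argmin}\{\varphi(x)-\langle v,x\rangle\mid x\in\mathbb B_r(\bar x)\}$$
is single-valued and Lipschitz near $0$, with $\mathcal M(0)=\bar x$.

**Lemma 2.1.** *If $\bar x$ is a tilt-stable local minimizer of $\varphi\in C^1(\mathbb R^n)$, then $\bar x$ is an isolated stationary point and $\partial^2\varphi(\bar x)$ is positive definite.*

*Proof.* For small $v$ we have $\nabla\varphi(\mathcal M(v))=v$, so $\mathcal M$ is continuous and injective near $0$. By invariance of domain, every $x$ near $\bar x$ equals $\mathcal M(\nabla\varphi(x))$. Hence $\bar x$ is an isolated stationary point. Moreover, $\varphi$ lies above its tangent planes near $\bar x$, so it is convex there, and [13, Theorem 1.3] applies. □

## 3. Functions with Metrically Regular Gradients

Throughout this section $n\ge7$, and $C$ denotes constants that depend only on $n$. Our main result is the following.

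**Theorem 3.1.** *Let $n\ge7$, $g\in C^\infty(\mathbb R^n)$ and $\kappa_0>0$, and let $\eta:\Omega\to(0,\infty)$ be continuous. Put $\kappa(t):=\kappa_0(1+t^{-1/2})$. There exists $\varphi\in C^1(\mathbb R^n)$ with $\varphi(0)=g(0)$, $\nabla\varphi(0)=\nabla g(0)$ and $|\varphi-g|\le\eta$ on $\Omega$, such that*
$$\nabla\varphi\big(\mathbb B_t(x)\big)\supset\mathbb B_{t\kappa(|x|+t)}\big(\nabla\varphi(x)\big)\qquad\forall x\in\mathbb R^n,\ \forall t>0.\tag{3.1}$$

Inclusion (3.1) gives global metric regularity with $L=1/\kappa_0$. Since continuous functions are uniform limits of smooth ones, this proves the approximation statement of the introduction.

We obtain $\varphi$ as a limit of smooth functions. Each comes with a neighborhood of its gradient graph that is metrically regular as a set-valued map. We repeatedly add a small oscillation to the function and shrink the neighborhood. The first two lemmas construct the oscillation.

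Let $\mathcal L$ be a finite union of linear subspaces of $\mathbb R^n$. A *well* is a smooth function $D:\mathbb T^n\to[0,1]$ such that $\nabla D\in\mathcal L$ everywhere and $\nabla D\ne0$ on $\{0<D<1\}$. Its *basin* is $\{D<1\}$ and its *bottom* is $\{D=0\}$. A *cascade* is a finite sequence of wells in which the bottom of each well, except the first, is covered by the basins of the preceding wells.

**Lemma 3.2.** *For each $\theta\in(0,1/100]$ there is a finite union $\mathcal L$ of five-dimensional subspaces with the following property. For every $\alpha>0$ there are $w\in C^\infty(\mathbb T^n)$ with $|\nabla w|\le1+\theta$, and finitely many vectors $\xi_c$ and subspaces $N_c$, such that:*

(i) *Every point of $\mathbb B_1(0)$ is within $\theta$ of some $\xi_c$. For every orthonormal pair $(u,d)$ there is $c$ with $|\xi_c-u|\le\theta$ and $|P_{N_c}d|\le\alpha/2$.*

(ii) *For each $c$ there is a cascade $D_{c0},D_{c1},\dots$ whose basins cover $\{|\nabla w-\xi_c|\le10\theta\}$ and lie in $\{|\nabla w-\xi_c|\le12\theta\}$. Moreover, $\nabla D_{c0}\in N_c$ everywhere, and the basin of $D_{c0}$ lies in $\{|\nabla w-\xi_c|\le\theta\}$.*

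It will be essential that $\mathcal L$ does not depend on $\alpha$.

*Proof.* Let $\delta$ be a sufficiently small absolute multiple of $\theta$. The constants in $O(\delta)$ below are absolute.

*Step 1: the vectors.* Let $E$ be the span of the first three coordinate vectors. Choose a finite set $V\subset\mathbb Q^n\cap\mathbb B_{1+3\delta}(0)$ such that every point of this ball is at distance less than $\delta$ from $V$, and any two points of $V$ are linearly independent modulo $E$. An *edge* is a segment joining two distinct points of $V$ at distance at most $4\delta$. Every point of $V$ lies on an edge. Let $\mathcal L$ be the union of the spaces $E+\operatorname{span}e$ over all edges $e$.

Let $(u,d)$ be orthonormal. Points of $V$ at distance less than $\delta$ from $u+\delta d$ and from $u-\delta d$ lie on opposite sides of $d^\perp$ and span an edge. This edge contains a point $\xi\perp d$ with $|\xi-u|<2\delta$. If $l\subset E$ is a line through $0$ containing $P_Ed$, then $d$ is orthogonal to
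$$N(\xi,l):=(E\cap l^\perp)+\mathbb R\xi .$$
This space depends continuously on $(\xi,l)$, because $\xi\notin E$. By compactness, (i) holds for finitely many spaces $N_c:=N(\xi_c,l_c)$, where the $\xi_c$ are rational points of edges and the $l_c$ are rational lines. We may take the $\xi_c$ to be distinct and to include all of $V$.

Call two distinct indices *linked* if their vectors lie on a common edge. Such vectors are linearly independent modulo $E$. A set of indices is *admissible* if it has at most one element or is a linked pair.

*Step 2: the function.* For $y\in\mathbb T^n$, let $z\in\mathbb T^3$ denote its first three coordinates. Choose pairwise disjoint closed geodesics $\Gamma_c\subset\mathbb T^3$ parallel to $l_c$. Join the two geodesics of each linked pair by a polygonal arc. By general position, we can take the arcs disjoint and meeting the geodesics only at their ends.

Cut each arc at its midpoint, and let $Z_c$ be the union of $\Gamma_c$ and the closed half-arcs attached to it. Put $Z:=\bigcup_cZ_c$. Choose $\varrho>0$ so small that $\operatorname{dist}(\Gamma_c,Z_{c'})>\varrho$ for $c'\ne c$, and the indices of the sets $Z_c$ meeting any one ball of radius $2\varrho$ form an admissible set. Define
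$$m_c(z):=\max\{0,1-\operatorname{dist}(z,Z_c)/\varrho\},\qquad m:=\max_cm_c,\qquad\chi_c:=\frac{m\,m_c}{\sum_{c'}m_{c'}},$$
with $\chi_c:=0$ where $m=0$. The $\chi_c$ are continuous, their sum is $m$, and $\chi_c=1$ on $\Gamma_c$.

Let $S(t):=\cos^{2k}(t/2)$, let $\bar S$ be its mean, and let $\Phi$ be a periodic primitive of $S-\bar S$. For a positive integer $\Lambda$ such that all $\Lambda\xi_c\in\mathbb Z^n$, define the *phases* $\vartheta_c(y):=\Lambda\langle\xi_c,y\rangle\in\mathbb T$. Put
$$W(y):=\sum_c\chi_c(z)S(\vartheta_c)\,\xi_c,\qquad w(y):=\frac1\Lambda\sum_c\tilde\chi_c(z)\Phi(\vartheta_c),$$
where $\tilde\chi_c$ is a smooth approximation of $\chi_c$. Taking $k$ large, the approximations close, and then $\Lambda$ large, we obtain $|\nabla w-W|\le\delta$. In particular $|\nabla w|\le1+\theta$. Note that $W=\xi_c$ on
$$K_c:=\{y\mid z\in\Gamma_c,\ \vartheta_c(y)=0\}.$$
For admissible $J$, the map $\pi_J(y):=(z,(\vartheta_c)_{c\in J})$ is a surjective homomorphism onto $\mathbb T^{3+|J|}$, hence a fibre bundle. We can therefore move $z$ and the phases indexed by $J$ independently.

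*Step 3: any $y$ can be joined to any $K_c$ by a path on which $W$ stays within $O(\delta)$ of the segment $[W(y),\xi_c]$.*

Say that a point lying over $z$ *realizes* the state $(z,s)\in\mathbb T^3\times[0,1]$ if $S(\vartheta_{c'})=s$ whenever $\chi_{c'}(z)>0$. At such a point $W=sX(z)$, where $X:=\sum_{c'}\chi_{c'}\xi_{c'}$.

Any path of states can be followed, starting from any point that realizes its initial state. To see this, split the path into pieces, each involving only the $\chi_{c'}$ indexed by one admissible set $J$. Before each piece, turn those phases in $J$ whose coefficient vanishes until $S$ has the required value. This does not change $W$. Then lift the piece through $\pi_J$, using that $S$ maps both $[-\pi,0]$ and $[0,\pi]$ homeomorphically onto $[0,1]$.

Now start at $y$. If $m(z)>0$, move the values $S(\vartheta_{c'})$ with $\chi_{c'}(z)>0$ linearly to their $\chi$-weighted mean $s$. This changes $W$ by $O(\delta)$. If $m(z)=0$, take $s=0$.

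Next move $z$ to $Z$ along a shortest path. The function $m$ does not decrease along it, so we can keep $s\,m(z)$ constant, with $s\equiv0$ if initially $m(z)=0$. Again $W$ changes by $O(\delta)$: either it vanishes, or the path has length less than $\varrho$ and involves only one admissible set. Raise $s$ to $s_0:=\max\{s,\delta\}$. For some $\xi'\in V$ we now have $X(z)=\xi'+O(\delta)$ and $s_0\xi'=W(y)+O(\delta)$.

For $t\in[0,1]$ put
$$s(t):=(1-t)s_0+t,\qquad \xi(t):=\frac{(1-t)s_0\xi'+t\xi_c}{s(t)}\in[\xi',\xi_c].$$
Approximating $\xi(t)$ by points of $V$ gives a chain of linked indices that ends at $c$. Each $Z_{c'}$ is path-connected, the sets of a linked pair meet, and $X=\xi_{c'}+O(\delta)$ on $Z_{c'}$. Hence there is a path $z(t)$ in $Z$, from the current point to $\Gamma_c$, with $X(z(t))=\xi(t)+O(\delta)$. Following the states $(z(t),s(t))$ proves the claim.

*Step 4: the cascades.* Fix $c$ and put $\mathcal O:=\{|W-\xi_c|<11\theta\}$. Let $D_{c0}$ be a well that is a function of $\operatorname{dist}(z,\Gamma_c)^2+\operatorname{dist}(\vartheta_c,0)^2$, with bottom $K_c$ and a sufficiently small basin. It has the properties required in (ii).

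Consider all cascades that start with $D_{c0}$ and have their basins in $\mathcal O$, and let $\mathcal R$ be the union of these basins. Cascades can be concatenated, so every compact subset of $\mathcal R$ is covered by a single one. Consequently, a well with basin in $\mathcal O$ and bottom in $\mathcal R$ has its basin in $\mathcal R$.

For admissible $J$, let $\mathcal O_J$ and $\mathcal R_J$ be the sets of points whose $\pi_J$-fibres lie in $\mathcal O$ and in $\mathcal R$, respectively. The set $\mathcal O_J$ is open. Take an open ball in $\mathcal O_J$ with radius at most $1$ and center $q\in\mathcal R_J$. Composing a radial function with $\pi_J$ gives a well whose bottom is $\pi_J^{-1}(q)$ and whose basin is the preimage of the ball. So the ball lies in $\mathcal R_J$. It follows that $\mathcal R_J$ is a union of components of $\mathcal O_J$.

Call $y\in\mathcal O$ *good* if $\pi_J(y)\in\mathcal R_J$, where $J$ is an admissible set containing $I:=\{c'\mid\chi_{c'}(z)>0\}$. This does not depend on $J$. Indeed, $W$ is constant on the $\pi_I$-fibre through $y$, so that fibre is the $\pi_J$-preimage of a connected subset of $\mathcal O_J$. One set $J$ serves for all points near $y$, so goodness is locally constant on $\mathcal O$.

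The points of $K_c$ are good. By Step 3, so are all points of the compact set $\{|\nabla w-\xi_c|\le10\theta\}$. This set therefore lies in $\mathcal R$, which proves (ii). □

We next approximate $1-\langle u,\nabla w(y)\rangle$ by a minimum of smooth functions. A function attaining the minimum will either have a definite slope in $y$, or be nearly zero and nearly constant in a prescribed direction $d\perp u$.

**Lemma 3.3.** *Let $\theta,\mathcal L,\alpha,w$ be as in Lemma 3.2. There are finitely many smooth functions $a_\ell:\mathbb S\to[0,\infty)$ and $B_\ell:\mathbb R^n\to[0,2]$ with the following property. For every sufficiently small $\varepsilon>0$ there are $\varepsilon'>0$ and smooth functions $H_\ell:\mathbb T^n\to[0,4]$ with $\nabla H_\ell\in\mathcal L$ such that, whenever $\ell$ minimizes*
$$A_\ell(y,u,d):=a_\ell(u)+\varepsilon B_\ell(d)+H_\ell(y)$$
*at a point $(y,u,d)\in\mathbb T^n\times\mathbb S\times\mathbb R^n$, the following hold there.*

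(a) *$A_\ell\le3$ and $\big|A_\ell-1+\langle u,\nabla w\rangle\big|+\big|\nabla a_\ell+\Pi_u\nabla w\big|\le C\theta$.*

(b) *If $|\nabla H_\ell|<\varepsilon'$, then $A_\ell\le27\varepsilon/\theta$. If in addition $(u,d)$ is orthonormal, then $|\langle\nabla H_\ell,d\rangle|\le\alpha|\nabla H_\ell|$.*

*Proof.* Fix $c$ and write its cascade as $D_{c0},\dots,D_{cm}$. By compactness there is $\iota\in(0,1)$ such that all its covering properties persist when the basins are replaced by the sets $\{D_{ck}<\iota\}$. Choose $0=\varepsilon_0<\dots<\varepsilon_{m+1}=\varepsilon$ and increasing diffeomorphisms $\phi_k:[0,1]\to[\varepsilon_k,4]$ with $\phi_k(\iota)<\varepsilon_{k+1}$. Put $H_{ck}:=\phi_k\circ D_{ck}$ and $H_c:=\min_kH_{ck}$. Then
$$H_c<\varepsilon\quad\text{on }\{|\nabla w-\xi_c|\le10\theta\}.\tag{3.2}$$
For $k\ge1$, the function $H_{ck}$ does not attain this minimum on the bottom of $D_{ck}$. By compactness there is $\varepsilon'>0$ such that, for all $c$ and $k$,
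$$\big[H_{ck}(y)=H_c(y)\le3,\ \ |\nabla H_{ck}(y)|<\varepsilon'\big]\ \Longrightarrow\ \big[k=0,\ \ H_{c0}(y)<\varepsilon\big].\tag{3.3}$$

Let $\mathcal C$ be a finite $\theta^3/8$-dense subset of $\mathbb B_1(0)$. Let $\chi$ be smooth and convex, with $\chi=0$ on $(-\infty,\theta^2]$ and $\chi'=1$ on $[2\theta^2,\infty)$. Let $B_c:\mathbb R^n\to[0,2]$ be smooth, with $B_c(d)=0$ if $|P_{N_c}d|\le\alpha/2$ and $B_c(d)=2$ if $|P_{N_c}d|\ge\alpha$. The indices are the triples $\ell=(b,c,k)$ with $b\in\mathcal C$ and $|b-\xi_c|\le4\theta$. We set
$$a_\ell(u):=\chi(1-\langle u,b\rangle),\qquad B_\ell:=B_c,\qquad H_\ell:=H_{ck}.$$
Let $(b,c,k)$ be minimizing and put $t:=1-\langle u,b\rangle$. Then $|u-b|^2\le2t$ and $t-2\theta^2\le\chi(t)\le t$.

To prove (a), take $b'\in\mathcal C$ within $2\theta$ of $\nabla w(y)$, and $c'$ with $|\xi_{c'}-b'|\le\theta$. By (3.2),
$$A_\ell\le1-\langle u,b'\rangle+3\varepsilon\le3 .$$
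Thus $y$ lies in the basin of $D_{ck}$, and so $|\nabla w(y)-b|\le16\theta$. Together with $A_\ell\ge\chi(t)$, this gives the estimate for $A_\ell$. For the gradient, $\nabla a_\ell=-\chi'(t)\Pi_ub$, and $\chi'(t)\ne1$ implies $|\Pi_ub|\le|u-b|\le2\theta$.

To prove (b), observe that (3.3) gives $k=0$ and $H_{c0}(y)<\varepsilon$. Hence $|\nabla w(y)-b|\le5\theta$. If $b'\in\mathcal C$, $|b'-b|\le\theta$ and $|\xi_{c'}-b'|\le4\theta$, then (3.2) and minimality yield
$$\chi(t)+\varepsilon B_c(d)\le\chi(1-\langle u,b'\rangle)+\varepsilon B_{c'}(d)+\varepsilon.\tag{3.4}$$
Choose $b'$ within $\theta^3/8$ of $b+\frac\theta4(u-b)$. If $t>\theta^2$, then $1-\langle u,b'\rangle\le(1-\theta/8)t$, and convexity turns (3.4) into $\chi(t)\le24\varepsilon/\theta$. This bound is trivial if $t\le\theta^2$. So $A_\ell\le27\varepsilon/\theta$.

For small $\varepsilon$ it follows that $t\le2\theta^2$, whence $|u-b|\le2\theta$. If $(u,d)$ is orthonormal, apply (3.4) with $b'=b$ and the index $c'$ given by Lemma 3.2(i). We get $B_c(d)\le1$, so $|P_{N_c}d|\le\alpha$. Since $\nabla H_{c0}\in N_c$, the proof is complete. □

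We now describe the neighborhoods of the gradient graphs. Given $f\in C^\infty(\mathbb R^n)$ and finitely many $\rho_i\in C^\infty(\Omega\times\mathbb R^n)$, write
$$p:=v-\nabla f(x),\qquad\psi_i(x,v):=|p|-\rho_i(x,v),\qquad\rho:=\max_i\rho_i,\qquad r(x):=\rho(x,\nabla f(x)).$$
For $p\ne0$ put $u:=p/|p|$. An index $i$ is *active* at a point where $\rho_i=\rho$.

**Definition 3.4.** Let $\lambda:\Omega\times\mathbb R^n\to(0,1/10]$ and $\mu:\Omega\to(0,\infty)$ be continuous. The family $\{\rho_i\}$ is a *$(\lambda,\mu)$-guide* for $f$, with *radius* $r$, if $r>0$ and every active index satisfies:

(G1) $|\nabla_v\rho_i|<\lambda$;

(G2) $|\Pi_p\nabla_x\psi_i|>\mu$ whenever $\psi_i=0$.

By (G1), $\rho(x,\cdot)$ is $1/10$-Lipschitz. Hence
$$|\rho(x,v)-r(x)|\le|p|/10.\tag{3.5}$$
The section over $x$ of the set $\{|p|\le\rho\}$ thus lies between the balls of radii $r/1.1$ and $r/0.9$ about $\nabla f(x)$. In particular, $p\ne0$ in (G2).

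The projection in (G2) reflects the fact that we work with gradients. A uniformly small perturbation of $f$ can keep the gradient shifted by $p$ along a segment only if the segment is almost orthogonal to $p$.

Fix a smooth function $\tau:\mathbb R\to[0,1]$ with support in $(1/5,3)$ and $\tau=1$ on $[1/4,2]$.

**Lemma 3.5.** *Let $f$ have a $(\lambda,\mu)$-guide with radius $r$, where $\lambda$ is constant. Let $0<\delta\le1/10-\lambda$, let $K\subset\Omega$ be nonempty and compact, and let $\eta:\Omega\to(0,\infty)$ be continuous. Then there is a smooth $\tilde f$, equal to $f$ outside a compact subset of $\Omega$, that has a $(\lambda+\delta,(1-\delta)\mu)$-guide whose radius $\tilde r$ satisfies*
$$|\tilde f-f|\le\eta,\qquad|\nabla\tilde f-\nabla f|\le3(r-\tilde r)+\eta\quad\text{on }\Omega,\qquad\tilde r\le\tfrac23r\quad\text{on }K.\tag{3.6}$$

*Proof. Step 1: the parameters.* Choose a smooth function $s$ on $\Omega$ with $|s-r|\le r/100$. Choose a smooth $\zeta:\Omega\to[0,1]$ with compact support and $\zeta=1$ on $K$. Let $\theta$ be a sufficiently small multiple of $\delta$, depending only on $n$, and take $\mathcal L$ from Lemma 3.2.

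For small $\beta>0$ there is a smooth $\omega:\mathbb S\to[0,1]$ that vanishes where $\operatorname{dist}(u,\mathcal L)\le\beta$, equals $1$ where $\operatorname{dist}(u,\mathcal L)\ge2\beta$, and has gradient $O(1/\beta)$. The Lipschitz function
$$\gamma:=1-\omega+|\nabla\omega|$$
is supported in a set of measure $O(\beta^{n-5})$. Since $n\ge7$, we can fix $\beta$ so that the mean of $\gamma$ is at most $\theta$. Approximating Haar measure by finite averages, we find rotations $\Theta_1,\dots,\Theta_N$ such that
$$\frac1N\sum_{j=1}^N\gamma(\Theta_j^{-1}u)\le2\theta\qquad\forall u\in\mathbb S.\tag{3.7}$$

Let $M$ be a multiple of $N$ that is large in terms of all these choices. Apply Lemmas 3.2 and 3.3 with $\alpha=1/M$, and put
$$\sigma:=\frac{\zeta s}{2M}.$$
We modify the function and its guide $M$ times. In successive modifications, $\mathcal L$, $\omega$, $w$ and the functions of Lemma 3.3 are rotated by $\Theta_1,\dots,\Theta_N$ in cyclic order. Rotation preserves the properties that we use, and we omit it from the notation.

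*Step 2: one modification.* Let $f,\rho_i,\lambda,\mu,r$ now denote the current data, where $\lambda$ may be a function. Assume that
$$\lambda\le1/10,\qquad0.35s\le r\le1.1s.\tag{3.8}$$
Steps 3 and 4 show that (3.8) persists. Put
$$Q:=\{(x,v)\mid x\in\operatorname{supp}\sigma,\ s/5\le|p|\le3s\},$$
which is a compact set. For $p\ne0$, decompose
$$\nabla_x\psi_i=q_i+\nu_ip,\qquad q_i\perp p .$$
Choose a smooth vector function $d_i(x,v)$ that equals $q_i/|q_i|$ whenever $|q_i|\ge\min_{\operatorname{supp}\sigma}\mu$.

For small $\varepsilon,h>0$, put $y:=x/h$ and $m:=\sigma(x)\omega(u)$, and define
$$f':=f+h\sigma w(y),\qquad p':=v-\nabla f'(x).$$
Adjoin an index $0$ to the indices of Lemma 3.3, and set
$$T_{i\ell}:=m\,A_\ell(y,u,d_i)+\varepsilon\quad(\ell\ne0),\qquad T_{i0}:=4m,$$
$$R_{i\ell}:=T_{i\ell}-h\nu_i\sigma w(y)+|p|-|p'|-\sigma,\qquad\rho'_{i\ell}:=\rho_i-\sigma-\tau(|p|/s)\,R_{i\ell}.$$
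We write $o(1)$ for a quantity that can be made uniformly small by choosing first $\varepsilon$ and then $h$ small. For small $h$,
$$\nabla f'-\nabla f=\sigma\nabla w(y)+O(h),\qquad|\nabla f'-\nabla f|\le2\sigma+O(h)\le2s/M.\tag{3.9}$$
Hence $p$ and $p'$ do not vanish on the support of $\tau(|p|/s)$, and the $\rho'_{i\ell}$ are smooth.

Outside $\operatorname{supp}\sigma$ we have $f'=f$, $\rho'_{i0}=\rho_i$, and $\rho'_{i\ell}=\rho_i-\varepsilon\tau$ for $\ell\ne0$. The gradient of $\tau$ vanishes wherever $\tau$ does. So the radius is unchanged there, and (G1) and (G2) are inherited. Likewise, (G1) is inherited wherever $\tau=0$.

It remains to consider a point of $Q$ at which $\tau>0$ and $(i,\ell)$ is active. There $\ell$ minimizes $T_{i\ell}$, which leaves two possibilities.

- If $\ell=0$, then $m\le\varepsilon$ by Lemma 3.3(a). The gradient of a fixed nonnegative smooth function tends to zero with its value, uniformly on compact sets. Hence $T_{i0}$ and its gradient are $o(1)$.
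- If $\ell\ne0$, then $m\ge\varepsilon/4$. Hence $\operatorname{dist}(u,\mathcal L)>\beta$, and $\ell$ minimizes $A_\ell(y,u,d_i)$.

Moreover, $R_{i\ell}-R_{j\ell}=o(1)$ for every $j$, so $\rho_i\ge\rho-o(1)$. The inequalities (G1) and (G2) are strict, and $Q$ is compact. Therefore, at the point considered,
$$|\nabla_v\rho_i|<\lambda,\qquad\text{and}\qquad|q_i|>\mu\ \text{ provided that }\psi_i=o(1).\tag{3.10}$$

*Step 3: condition* (G1). By (3.9) and Taylor's formula,
$$|p|-|p'|=\sigma\langle u,\nabla w(y)\rangle+e,\qquad|e|+s|\nabla_ve|\le C\sigma/M+O(h).$$
For $\ell\ne0$, Lemma 3.3(a) now gives
$$|R_{i\ell}|+s|\nabla_vR_{i\ell}|\le C\sigma\big(\theta+M^{-1}+\gamma(u)\big)+o(1).$$
The same bound holds for $\ell=0$, because then $\sigma=m+\sigma(1-\omega)\le\varepsilon+\sigma\gamma(u)$. Thus the new family satisfies (G1) with
$$\lambda':=\lambda+\frac CM\big(\theta+M^{-1}+\tilde\gamma(p/s)\big),\qquad\tilde\gamma(q):=\min\{1,5|q|\}\,\gamma(q/|q|).$$

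With $\tilde\gamma(0):=0$, the function $\tilde\gamma$ is Lipschitz on $\mathbb R^n$ and does not depend on $M$. For fixed $(x,v)$, the vector $p/s$ moves by at most $2N/M$ during a cycle of $N$ modifications. By (3.7), for large $M$ the terms $\tilde\gamma$ from a cycle, or from any initial part of one, add up to at most $3\theta N$. So the total increase of $\lambda$ never exceeds $C\theta\le\delta$.

*Step 4: the radius.* At $v=\nabla f'(x)$ we have $\tau=0$. Hence $r'(x)=\rho(x,\nabla f'(x))-\sigma$, and
$$|r'-r+\sigma|\le|\nabla f'-\nabla f|/10\le\sigma/5+O(h).$$
Since $M\sigma=\zeta s/2$, the bounds on $r$ in (3.8) hold throughout the $M$ modifications, and the final radius on $K$ is at most $2/3$ of the initial one. Together with (3.9), the last display also gives
$$|\nabla f'-\nabla f|\le3(r-r')+O(h).$$
All the errors vanish outside $\operatorname{supp}\sigma$. Taking each $h$ small and summing, we obtain (3.6).

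*Step 5: condition* (G2). Let $x\in\operatorname{supp}\sigma$, let $(i,\ell)$ be active, and suppose that $\psi'_{i\ell}:=|p'|-\rho'_{i\ell}=0$. By Steps 3 and 4, the new family satisfies (3.5) and (3.8). With (3.9), this gives $s/4<|p|<2s$. Hence $\tau=1$ near the point, and
$$\psi'_{i\ell}=\psi_i+T_{i\ell}-h\nu_i\sigma w(y).$$
Differentiating, and using $p-\sigma\nabla w(y)=p'+O(h)$, we get
$$\nabla_x\psi'_{i\ell}=q_i+\nu_ip'+G+Y+O(h).\tag{3.11}$$
Here $G:=(m/h)\nabla H_\ell(y)$, with $G:=0$ if $\ell=0$. The vector $Y$ is the $x$-gradient of $T_{i\ell}$ with $y$ held fixed, and it is bounded independently of $h$.

We have $|p'/|p'|-u|\le C/M$. If $G\ne0$, then $G\in\mathcal L$ and $\operatorname{dist}(u,\mathcal L)>\beta$. So, for large $M$,
$$|\Pi_{p'}G|\ge\beta|G|/2.\tag{3.12}$$

*Case 1: $\ell\ne0$ and $|\nabla H_\ell(y)|\ge\varepsilon'$.* Then $|G|\ge\varepsilon\varepsilon'/(4h)$. By (3.11) and (3.12), $|\Pi_{p'}\nabla_x\psi'_{i\ell}|>\mu$ for small $h$.

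*Case 2: $\ell=0$, or $\ell\neq0$ and $|\nabla H_\ell(y)|<\varepsilon'$.* We claim that $T_{i\ell}=o(1)$ and $Y=o(1)$. For $\ell=0$ this was noted in Step 2. For $\ell\ne0$, Lemma 3.3(b) gives $A_\ell=o(1)$, so $a_\ell(u)=o(1)$. Since $a_\ell$ is nonnegative and independent of $\varepsilon$, also $\nabla a_\ell(u)=o(1)$. The claim now follows from
$$Y=A_\ell\nabla_xm+m\nabla_x[a_\ell(u)]+m\varepsilon\nabla_x[B_\ell(d_i)].$$

Consequently $\psi_i=o(1)$, and (3.10) gives $|q_i|>\mu$. Thus $d_i=q_i/|q_i|$ and the pair $(u,d_i)$ is orthonormal. By Lemma 3.3(b), $|\langle G,d_i\rangle|\le|G|/M$.

The component of $d_i$ along $p'$ has length at most $C/M$. If $G\ne0$, then by (3.12) its component along $\Pi_{p'}G$ has length at most $C/(\beta M)$. Therefore
$$|\Pi_{p'}\nabla_x\psi'_{i\ell}|\ge\operatorname{dist}\big(q_i,\operatorname{span}\{p',G\}\big)-o(1)\ge\Big(1-\frac C{\beta^2M^2}\Big)\mu-o(1).$$

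After enlarging $C$, condition (G2) holds in both cases with $\mu':=(1-C\beta^{-2}M^{-2})\mu$. The $M$ modifications together multiply $\mu$ by at least $1-C\beta^{-2}M^{-1}$, which exceeds $1-\delta$ for large $M$. □

*Proof of Theorem 3.1.* We first construct a guide for $f_0:=g$. Let $R:=|x|^{1/2}\Lambda(|x|)$, where $\Lambda$ is smooth, positive and nondecreasing on $[0,\infty)$. The radial derivative satisfies $R'\ge R/(2|x|)$. For each of the four signed coordinate vectors $e\in\{\pm e_1,\pm e_2\}$, put
$$b_e:=\langle\Pi_ue,x/|x|\rangle-4\langle e,u\rangle^2,\qquad\rho_e:=R\big(1+\varepsilon_0\tau(|p|/R)\,b_e\big).$$
For a small $\varepsilon_0\in(0,1/10]$ that does not depend on $\Lambda$, we have $|\nabla_v\rho_e|<1/20$. The radius is $r_0=R$.

Let $e$ be active and $\psi_e=0$. By (3.5), $\tau=1$ near the point, so $e$ maximizes $b_e$. Comparison with $-e$ gives $t:=\langle\Pi_ue,x/|x|\rangle\ge0$. Since $\min\{u_1^2,u_2^2\}\le1/2$, the maximum is at least $-2$, and hence $|\Pi_ue|^2\ge1/4$. The dependence of $p$ on $x$ contributes at most $2\|\nabla^2g\|$ to $|\nabla_x\psi_e|$. Thus
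$$-\langle\nabla_x\psi_e,\Pi_ue\rangle\ge(1+\varepsilon_0b_e)R't+\frac{\varepsilon_0R}{|x|}\big(|\Pi_ue|^2-t^2\big)-2\|\nabla^2g\|\ge\frac{\varepsilon_0R}{4|x|}-2\|\nabla^2g\|.$$
Choose $\Lambda$ so that the right-hand side exceeds $4\kappa(|x|)$ on $\Omega$. Then $\{\rho_e\}$ is a $(1/20,4\kappa(|\cdot|))$-guide for $g$.

For $k=0,1,\dots$, apply Lemma 3.5 to $f_k$ with $\delta=2^{-k}/40$, with $K=\{2^{-k}\le|x|\le2^k\}$, and with $2^{-k-1}\min\{\eta,r_0\}$ in place of $\eta$. Call the result $f_{k+1}$. Every $f_k$ has a $(1/10,2\kappa(|\cdot|))$-guide, whose radius we denote by $r_k$. By (3.6),
$$r_k\le2r_0,\qquad\sum_{j\ge k}|\nabla f_{j+1}-\nabla f_j|\le3r_k+2^{-k}r_0 .$$
Also $r_k\to0$ uniformly on compact subsets of $\Omega$. Since $r_0(x)\to0$ as $x\to0$, the convergence is uniform on bounded subsets of $\Omega$. Each $f_k$ equals $g$ near $0$. Hence $f_k$ converges locally in $C^1(\mathbb R^n)$ to a function $\varphi$ with $|\varphi-g|\le\eta$ on $\Omega$, $\varphi(0)=g(0)$ and $\nabla\varphi(0)=\nabla g(0)$.

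To prove (3.1), fix $x_0\ne0$ and $t>0$, and put $\bar\kappa:=\kappa(|x_0|+t)$. Take $v^*\ne\nabla g(0)$ with $|v^*-\nabla\varphi(x_0)|<\bar\kappa t$. Let $U_k:=\{\min_i\psi_i\le0\}$ be the set defined by the guide for $f_k$. For large $k$ we can choose $v_0$ near $\nabla f_k(x_0)$ so that $(x_0,v_0)\in U_k$, $|v^*-v_0|<\bar\kappa t$ and $\nabla g(0)\notin[v_0,v^*]$. Consider
$$\{(x,v)\in U_k\mid v\in[v_0,v^*],\ \bar\kappa|x-x_0|\le|v-v_0|\}.$$
This nonempty set is compact, because on $U_k$ the convergence $x\to0$ forces $v\to\nabla g(0)$. Choose a point $(x,v)$ in it with $v$ closest to $v^*$.

Suppose that $v\ne v^*$, and move $v$ toward $v^*$ by a small distance $a$. If $\min_i\psi_i(x,v)<0$, keep $x$ fixed. Otherwise an active index satisfies $|\nabla_x\psi_i|>2\bar\kappa$ and $|\nabla_v\psi_i|\le2$, and we move $x$ by $a/\bar\kappa$ in the direction of $-\nabla_x\psi_i$. In both cases we remain in the set, which is a contradiction.

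So there is $x_k\in\mathbb B_t(x_0)$ with $(x_k,v^*)\in U_k$. By (3.5), $|v^*-\nabla f_k(x_k)|\le2r_k(x_k)$. Letting $k\to\infty$ gives $v^*\in\nabla\varphi(\mathbb B_t(x_0))$. This image is closed, so (3.1) holds at $x_0$. The case $x_0=0$ follows by continuity and compactness. □

## 4. Sufficient Optimality Conditions

We now return to the questions of the introduction. The next theorem shows that one positive definite limiting second-order subdifferential is compatible with every quadratic expansion.

**Theorem 4.1.** *Let $n\ge7$ and let $A$ be a symmetric $n\times n$ matrix. There is $\varphi\in C^1(\mathbb R^n)$ with $\varphi(0)=0$ and $\nabla\varphi(0)=0$ such that:*

(i) *$|\varphi(x)-\langle Ax,x\rangle|\le\frac12|x|^2e^{-1/|x|}$ for all $x\ne0$;*

(ii) *$\operatorname{dist}(x,(\nabla\varphi)^{-1}(v))\le|\nabla\varphi(x)-v|$ for all $x,v\in\mathbb R^n$;*

(iii) *$\partial^2\varphi(0)(0)=\mathbb R^n$ and $\partial^2\varphi(0)(u)=\emptyset$ for $u\ne0$, so that $\partial^2\varphi(0)$ is positive definite;*

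(iv) *$0$ is not an isolated stationary point of $\varphi$.*

*Proof.* Apply Theorem 3.1 with $g(x)=\langle Ax,x\rangle$, $\kappa_0=1$, and $\eta$ equal to the right-hand side in (i). This gives (i) and (ii). Put $c:=\|A\|+1$, so that $|\varphi(x)|\le c|x|^2$.

Let $z\in\widehat\partial^2\varphi(x)(u)$ with $u\ne0$, and let $0<k<\kappa(|x|)$, where $\kappa(0):=\infty$. For small $t>0$, (3.1) provides $x'\in\mathbb B_t(x)$ with
$$\nabla\varphi(x')-\nabla\varphi(x)=-kt\,u/|u| .$$
Substituting in (2.1) and letting $t\downarrow0$ yields $k|u|\le|z|$. Since $\kappa(|x|)\to\infty$ as $x\to0$, it follows that $\partial^2\varphi(0)(u)=\emptyset$ for $u\ne0$.

Next let $|z|=1$ and $t>0$. By (3.1), $\nabla\varphi$ takes the value $-tz$ in $\mathbb B_{t^2}(0)$. So the minimum of the coercive function
$$x\mapsto\varphi(x)+(c+1)|x|^2+|\nabla\varphi(x)+tz|^2$$
is $O(t^4)$. At a minimizer $x_t$, both $x_t$ and $\nabla\varphi(x_t)+tz$ are therefore $O(t^2)$. Minimality and (2.1) give
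$$-\nabla\varphi(x_t)-2(c+1)x_t\in\widehat\partial^2\varphi(x_t)\big(2(\nabla\varphi(x_t)+tz)\big).$$
Dividing by $t$ and letting $t\downarrow0$, we obtain $z\in\partial^2\varphi(0)(0)$. This set is a cone, so (iii) holds.

Finally, let $a\ne0$ be small. The function $\varphi(x)+16c|x-a|^2$ attains its minimum over $\mathbb B_{|a|/2}(a)$ at an interior point $x$. There $|\nabla\varphi(x)|\le16c|a|\le32c|x|$. By (3.1) with $t=|x|/2$, the ball $\mathbb B_{|x|/2}(x)$ contains a stationary point. This point is nonzero and tends to $0$ with $a$, which proves (iv). □

**Corollary 4.2.** *Let $n\ge7$.*

(a) *There is $\varphi\in C^1(\mathbb R^n)$ with $\varphi(0)=0$ and $\varphi(x)\ge\frac12|x|^2$ for all $x$, such that $\nabla\varphi$ is globally metrically regular and $\partial^2\varphi(0)$ is positive definite, but the minimizer $0$ is not tilt stable.*

(b) *No condition on $\partial^2\varphi(\bar x)$ alone characterizes tilt stability among the local minimizers of $C^1$ functions on $\mathbb R^n$, even among those with local quadratic growth.*

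(c) *There is $\varphi\in C^1(\mathbb R^n)$ with $-\frac32|x|^2\le\varphi(x)\le-\frac12|x|^2$ for all $x$, such that $\partial^2\varphi(0)$ is positive definite.*

*Proof.* For (a), take $A=I$ in Theorem 4.1 and use Lemma 2.1. For (c), take $A=-I$.

For (b), consider $\varphi_0(x):=|x|^{3/2}$. The inverse of its gradient is $v\mapsto\frac49|v|v$, a $C^1$ map whose derivative vanishes at $0$. Hence $0$ is a tilt-stable minimizer of the convex function $\varphi_0$, and $\partial^2\varphi_0(0)$ is given by the formulas in Theorem 4.1(iii). So $\varphi_0$ and the function in (a) have the same limiting second-order subdifferential at their common minimizer, and only $\varphi_0$ is tilt stable there. □

Some restriction on the dimension is necessary. To show this we need a local form of [2, Proposition 4.3], whose proof we adapt.

**Lemma 4.3.** *If $F:\mathbb R^2\to\mathbb R^2$ is continuous and metrically regular around $\bar x$, then $\bar x$ is isolated in $F^{-1}(F(\bar x))$.*

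*Proof.* Assume that $F(\bar x)=0$. Apply metric regularity in small steps and pass to the limit by the Arzelà–Ascoli theorem. This gives $L,T>0$ such that, for every zero $x$ of $F$ near $\bar x$ and every unit vector $e$, there is an $L$-Lipschitz curve $\gamma$ with $\gamma(0)=x$ and $F(\gamma(t))=te$ on $[0,T]$. Call $e$ the *type* of the curve, and fix three distinct types.

Let $B$ be a closed disc centered at $\bar x$ on which $|F|<T$. A *leg* is such a curve starting at $\bar x$, stopped when it first reaches $\partial B$. Legs are arcs, and legs of different types meet only at $\bar x$. At their ends, $|F|$ is at least the radius of $B$ divided by $L$. By uniform continuity, ends of different types are uniformly separated.

There is therefore a largest family of legs with distinct ends in which cyclically consecutive ends have different types. It has at least three members. By the Jordan curve theorem, these legs meet only at $\bar x$ and cut $B$ into sectors.

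Suppose that zeros $x_k\ne\bar x$ converge to $\bar x$. We may assume that they lie in one open sector. Choose a type different from those of its two sides. Curves of this type starting at $x_k$ stay in the sector until they reach $\partial B$. A limit of these curves gives a leg that enlarges the family, a contradiction. □

**Theorem 4.4.** *Let $n\le2$, $\varphi\in C^1(\mathbb R^n)$ and $\nabla\varphi(\bar x)=0$. The following are equivalent:*

(i) *$\bar x$ is a tilt-stable local minimizer of $\varphi$;*

(ii) *$\partial^2\varphi(\bar x)$ is positive definite, and $\varphi(x)\ge\varphi(\bar x)-c|x-\bar x|^2$ near $\bar x$ for some $c\ge0$;*

(iii) *$\bar x$ is a local minimizer and $\nabla\varphi$ is metrically regular around $\bar x$.*

*Proof.* Lemma 2.1 gives (i) ⇒ (ii). For the other implications we may assume that $\bar x=0$, $\varphi(0)=0$ and $n=2$. The case $n=1$ follows by considering $\varphi(x_1)+x_2^2$.

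(ii) ⇒ (iii). Metric regularity follows from the Mordukhovich criterion. Suppose that $\mu:=\liminf_{x\to0}\varphi(x)/|x|^2\le0$, and note that $\mu\geq -c$. Put $\tilde\varphi:=\varphi-\mu|x|^2$. Then $\partial^2\tilde\varphi(0)$ is positive definite. By the same criterion and Lemma 4.3, there is $L$ with $|x|\le L|\nabla\tilde\varphi(x)|$ near $0$.

On the other hand, the definition of $\mu$ gives nonzero points $x_k\to0$ that minimize $\tilde\varphi$ over $\mathbb B_{|x_k|/2}(x_k)$ up to an error $o(|x_k|^2)$. Ekeland's principle yields $x_k'\in\mathbb B_{|x_k|/4}(x_k)$ with $|\nabla\tilde\varphi(x_k')|=o(|x_k|)$. This is a contradiction. So $\mu>0$, and $0$ is a local minimizer.

(iii) ⇒ (i). Metric regularity holds around all points near $0$, so $\nabla\varphi$ is open there, and discrete by Lemma 4.3. By Stoïlow's theorem [15], a continuous, open and discrete planar map is a homeomorphism followed by a holomorphic function. The gradient of a $C^1$ function has local degree $1$ at a local minimizer that is an isolated stationary point [1]. Hence $\nabla\varphi$ is a homeomorphism near $0$, and its local inverse is Lipschitz by metric regularity.

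The minimizer $0$ is strict, because it is an isolated stationary point. So, on a small ball and for small $v$, every minimizer of $\varphi-\langle v,\cdot\rangle$ is interior. It must then be the value of this local inverse at $v$, which proves (i). □

**Remark 4.5.** We do not know whether Theorem 4.4 holds for $3\le n\le6$. The bound $n\ge7$ comes from Step 1 of Lemma 3.5, where the five-dimensional subspaces forming $\mathcal L$ must have codimension at least two.

**Remark 4.6.** By [13, Theorem 1.3], the functions of Theorem 4.1 are not prox-regular at $0$. Thus, for $n\ge7$, prox-regularity cannot be replaced by $C^1$-smoothness in that theorem or in [5, Conjecture 4.7], even at a unique global minimizer with quadratic growth. Likewise, by Corollary 4.2(c), the $C^{1,1}$ assumption in [4, Corollary 4.8] cannot be replaced by $C^1$-smoothness together with a quadratic lower bound at the reference point.
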